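# Memory requirements of filtering in collective Gaussian hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online filtering in collective Gaussian hidden Markov models, where only the mean and covariance of a population's observations are recorded at each step. For one individual, the collective Gaussian forward-backward (CGFB) algorithm of Singh and Chen becomes the Kalman filter, whose state has fixed dimension. We show that no such recursion exists for a population, and we determine the memory needed instead. Let $d$ be the state dimension and $D=d(d+1)/2$. For almost every stable stationary model, with observed covariances near their stationary value, reproducing the CGFB estimate to within $\varepsilon$ takes

$$\Theta\big(\log^{\frac{D}{D+1}}(1/\varepsilon)\big)\ \text{real numbers},\qquad\text{or}\qquad \Theta\big(\log^{\frac{2D+1}{D+1}}(1/\varepsilon)\big)\ \text{bits}.$$

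The lower bound on bits covers all recursive filters, including randomized ones. Both rates are attained by a sliding window whose prior is a polynomial function of the backward message. The existing sliding window filter needs a window of length $\Omega(\log(1/\varepsilon))$ and is therefore not optimal.

## I. Introduction

A filter that runs in real time has to summarize a growing record of observations. For linear Gaussian systems, the Kalman filter does this without loss by keeping one mean and one covariance. For many nonlinear systems no finite summary exists [6].

When a population is observed without identities, inference is posed in the framework of collective graphical models [2] and can be carried out by Sinkhorn belief propagation [3]. Singh and Chen [1] derived its Gaussian form, the CGFB algorithm, and showed that it reduces to the Kalman filter for one individual. Although its messages are Gaussian, each new observation changes the earlier ones, so the whole record is revisited. The sliding window filters of [4] and [1] avoid this by freezing old messages. As noted in [4], freezing is exact for a single individual and is only an approximation otherwise. The collective Kalman filter of Kim, Taghvaei, Chen and Mehta [5] is finite-dimensional, but it solves a one-step problem and corresponds to a window of length one. These works leave open whether a better summary could reproduce the full estimate.

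In this paper, we determine the size of the best summary up to constant factors. For a scalar state it is $\sqrt{\log(1/\varepsilon)}$ numbers or $\log^{3/2}(1/\varepsilon)$ bits. For a two-dimensional state the exponents are $3/4$ and $7/4$. To our knowledge, neither a memory lower bound nor a filter of sublogarithmic dimension was known for this problem.

Several of the tools are established ones. Bounding dimension by the rank of a past-to-future map comes from realization theory; Emerson [7] recently used it to exclude exact quantum filters. We need quantitative bounds on that map, and we combine them with the Borsuk–Ulam argument for nonlinear widths [9] and the indexing argument of communication complexity [10]. Entropy bounds such as [8] concern a different quantity, the number of bits that describe a system. Our algorithm is related to arrival costs in moving horizon estimation [11] and to power series for value functions [12]. The auxiliary stability estimate is of turnpike type [13] and uses the scattering view of smoothing [14].

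Section II gives the background, and Section III states the lower bound and the algorithm. Section IV compares them with existing filters. Section V presents the example behind the lower bound, and Section VI concludes. Proofs are in the Appendix.

## II. Background

### A. Gaussian Hidden Markov Models

Each of $M$ independent individuals follows

$$X_{t+1}=AX_t+W_t,\qquad O_t=CX_t+V_t, \tag{1}$$

where $X_t\in\mathbb R^d$, $O_t\in\mathbb R^p$, and the noises are independent centered Gaussians with covariances $Q,R\succ0$. We assume that $A$ is stable and that $X_1$ has the stationary law.

We choose coordinates in which $X_t$ and $O_t$ have identity covariance. Then $Q=I-AA^\top$ and $R=I-CC^\top$, so a model is a point of the convex set

$$\mathcal P=\{(A,C):\|A\|<1,\ \|C\|<1\}.$$

"Almost every model" refers to Lebesgue measure on $\mathcal P$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Frobenius norm.

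### B. Collective Gaussian Forward-Backward Algorithm

The aggregate observation at time $t$ is $\mathcal N(\hat\mu_t,\hat P_t)$. The collective estimate at horizon $T$ is the law of $(X_{1:T},O_{1:T})$ that has these observation marginals and minimizes relative entropy with respect to (1) [3], [1]. Its marginal at $X_T$ is the filtering estimate $\mathcal N(\mu_T,P_T)$.

Put $u_t=\hat P_t-I$. Write the forward, backward and upward precisions at node $t$ as $I-f_{t-1}$, $-b_t$ and $-U_t$. The fixed point equations of [1, Theorem 1] become

$$
\begin{aligned}
\theta_t&=\big(R+C(I-f_{t-1}-b_t)^{-1}C^\top\big)^{-1}-(I+u_t)^{-1},\\
U_t&=C^\top\theta_t(I-R\theta_t)^{-1}C,\\
f_t&=I-\big(Q+A(I-f_{t-1}-U_t)^{-1}A^\top\big)^{-1},\\
b_{t-1}&=A^\top(b_t+U_t)\big(I-Q(b_t+U_t)\big)^{-1}A,
\end{aligned}\tag{2}
$$

with $f_0=b_T=0$. The estimated covariance of $X_t$ is

$$S_t=(I-f_{t-1}-b_t-U_t)^{-1},$$

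and $P_T=S_T$. The means do not enter (2). They are cheap to track (Section IV), so we concentrate on $P_T$.

### C. Recursive Filters

A data sequence is *admissible* if $|u_t|\le\delta$ for all $t$. We fix $0<\delta\le\delta_0$, where $\delta_0>0$ depends only on the model.

A *recursive filter* computes a new state and an estimate of $P_t$ from its previous state and $u_t$. Its update rule may depend on $t$ and on the model. It is *$\varepsilon$-accurate* if its error is at most $\varepsilon$ at every time, for every admissible sequence. We measure memory in two ways.

- A filter *of dimension $n$* has a state in $\mathbb R^n$ that depends continuously on the data. Without continuity, one real number could encode the whole record.
- A filter *with $B$ bits* has at most $2^B$ states, and no regularity is assumed. It may use a random seed independent of the data. In that case each estimate need only be accurate with probability $2/3$.

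Throughout, $D=d(d+1)/2$ and $\ell=\log(1/\varepsilon)$. The letters $c$ and $\kappa$ denote positive constants that may depend on the model and on $\delta$, and may change from line to line.

## III. Main Results

### A. Lower Bound for All Recursive Filters

**Theorem 1.** *Let $d,p\ge1$. For almost every model and all sufficiently small $\varepsilon$, every $\varepsilon$-accurate filter of dimension $n$, respectively with $B$ bits, satisfies*

$$n\ge c\,\ell^{\frac D{D+1}},\qquad B\ge c\,\ell^{\frac{2D+1}{D+1}}.$$

*This holds even if accuracy is required only up to time $\kappa\ell$. In particular, no filter of finite dimension reproduces the CGFB estimate exactly.*

Some models must be excluded, since no memory is needed when $A=0$ or $C=0$.

The theorem follows from the next statement. It says that the past can store many independent numbers, any one of which can be retrieved by $D$ further observations.

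**Proposition 1.** *For almost every model there is $\kappa$ with the following property. Given $k\ge1$, let*

$$n=\binom{k+D}{D}-1,\qquad \varsigma=e^{-\kappa k^{D+1}}.$$

*There are a time $t\le\kappa k^{D+1}$, admissible histories $u_{1:t}(y)$ depending continuously on $y\in[-\varsigma,\varsigma]^n$, and admissible continuations $w^1,\dots,w^n$ of length $D$ such that, for each $i$, a fixed entry of $P_{t+D}(u_{1:t}(y),w^i)$ equals $y_i$ plus a constant.*

*Proof of both statements.* See Appendix D. ∎

### B. Sliding Window Filter with a Polynomial Prior

The observations up to time $s$ affect later estimates only through the response function

$$\Phi_s:\ b_s\longmapsto f_s,$$

obtained by solving (2) on nodes $1,\dots,s$ with $f_0=0$ and a prescribed $b_s$. The sliding window filter of [1] replaces $\Phi_s$ by a constant.

After $K$ further observations, $b_s$ can only move within a ball of radius $e^{-cK}$. On that ball, a Taylor polynomial of degree $k$ approximates $\Phi_s$ to within $e^{-cKk}$. The memory costs of the window and the polynomial add, while their effects on the exponent multiply.

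**Algorithm 1** (window parameter $K$, degree $k$). Start with $s=0$, center $\bar b=0$ and polynomial $\varphi=0$. At each time $t$:

1. Append $u_t$ to the buffer, which then holds $u_{s+1},\dots,u_t$.
2. Solve (2) on nodes $s+1,\dots,t$ with $b_t=0$ and $f_s=\varphi(b_s)$, iterating from $b_s=\bar b$. Output $S_t$.
3. If $t=s+2K$, compress the older half of the buffer:
   - Let $\bar b'$ be the value of $b_{s+K}$ just computed.
   - Let $\hat\Phi(b)$ be the value of $f_{s+K}$ obtained by solving (2) on nodes $s+1,\dots,s+K$ with $b_{s+K}=b$ and $f_s=\varphi(b_s)$.
   - Replace $\varphi$ by the degree $k$ Taylor polynomial of $\hat\Phi$ at $\bar b'$. Replace $\bar b$ by $\bar b'$ and $s$ by $s+K$, and discard the $K$ oldest observations.

**Theorem 2.** *For every model there is $K_0$ such that, for $K\ge K_0$ and $k\ge1$, Algorithm 1 has dimension $O(K+k^D)$ and error at most $e^{-cKk}$ at all times. With $K=k^D$ and $k=\lceil\kappa\ell^{1/(D+1)}\rceil$, it is $\varepsilon$-accurate with dimension $O(\ell^{D/(D+1)})$. A rounded, deterministic version uses $O(\ell^{(2D+1)/(D+1)})$ bits.*

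*Proof.* See Appendix E. ∎

## IV. Connections to the Kalman and Sliding Window Filters

The collective estimate leaves the conditional law of $X_{1:T}$ given $O_{1:T}$ unchanged. Hence

$$\mu_T=\mathbb E[X_T\mid O_{1:T}=\hat\mu_{1:T}],$$

which is the Kalman filter driven by the observed means. Tracking it takes $d$ additional numbers. For bounded means, $O(\ell)$ additional bits suffice, because the Kalman filter is exponentially stable. Neither rate changes.

For $M=1$, the observed covariance is zero and $P_T$ does not depend on the data. For $M\ge p+1$, every admissible sequence is a sequence of sample covariances. With scalar observations, Theorem 1 thus applies already to two individuals.

The sliding window filter of [1], called SW-CGFB, does not attain the optimal dimension.

**Proposition 2.** *For almost every model, SW-CGFB with window length $K$ has worst-case error at least $e^{-\kappa K}$. It therefore needs $K\ge c\,\ell$ to be $\varepsilon$-accurate.*

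*Proof.* See Appendix F. ∎

With $n$ stored numbers, the error of SW-CGFB is at least $e^{-\kappa n}$, whereas the optimal error is $\exp(-\Theta(n^{1+1/D}))$.

## V. An Explicit Family of Models

Consider a chain with infinite past, with $u_t=0$ for $t\le0$ and a small prescribed message $b_0=b$. Appendix A shows that

$$\Phi(b)=f_0,\qquad F(b)=b_{-1},\qquad g(b)=(\theta_0)_{11}$$

are well-defined holomorphic maps. By shift invariance, $(\theta_{-j})_{11}=g(F^j(b))$.

Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $L=F'(0)$. They lie in the open unit disc. We call the model *regular* if:

- the $\lambda_i$ are nonzero and distinct;
- $\lambda^\alpha\ne\lambda_i$ for all $i$ and all multi-indices with $|\alpha|\ge2$;
- $g'(0)$ vanishes on no eigenvector of $L$.

For a regular model, Poincaré's linearization theorem [16] gives unique local coordinates $b=\psi(z)$ in which $F$ becomes $\Lambda=\operatorname{diag}(\lambda_i)$ and $g$ has linear part $z_1+\dots+z_D$. Thus

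$$g\big(F^j(\psi(z))\big)=\sum_{\alpha\ne0}g_\alpha\,(\lambda^{\alpha})^j z^\alpha. \tag{3}$$

Each nonzero $g_\alpha$ will let the future read the past with exponential weights $(\lambda^\alpha)^j$. The main task is to show that these coefficients are not too small. We first do so for weakly correlated dynamics.

**Proposition 3.** *Let $A_0=\operatorname{diag}(a_1,\dots,a_d)$, where $a_i>0$ and the products $a_ia_j$, $i\le j$, are distinct. Let $h\in\mathbb R^d$ have nonzero entries and $|h|<1$. For all sufficiently small $\gamma>0$, the model*

$$A=\gamma A_0,\qquad C=e_1h^\top$$

*is regular, and $g_\alpha\ge c^{|\alpha|}$ for every $\alpha\ne0$.*

*Proof.* See Appendix B. ∎

Appendix C transfers a weaker bound from this example to almost every model. When $d=1$, the other conditions used there are automatic, so Theorem 1 holds for every model in Proposition 3.

## VI. Conclusion

We determined, up to constant factors, the memory needed to compute the collective Gaussian filtering estimate online. It is unbounded as $\varepsilon\to0$, but grows more slowly than the window that SW-CGFB requires.

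The results concern stable stationary models and worst-case error relative to the exact CGFB estimate. The lower bound applies to any data class that contains the admissible sequences for some $\delta>0$. The matching upper bound is proved only for $\delta\le\delta_0$. We have not treated average-case error on data drawn from the model.

## Appendix

### A. Stability of the Message Equations

We allow complex models and complex symmetric messages and data, keeping $Q=I-AA^\top$ and $R=I-CC^\top$. Equations (2) define a map

$$(f_t,b_{t-1})=\mathcal M(f_{t-1},b_t,u_t)$$

that is holomorphic near the origin and vanishes there. Put

$$\mathcal AX=AXA^\top,\qquad \mathcal A^*X=A^\top XA,\qquad \mathcal CX=C^\top CXC^\top C.$$

The linearization of (2) at the origin is

$$
\begin{aligned}
\theta_t&=u_t-C(f_{t-1}+b_t)C^\top,\\
f_t&=\mathcal A(f_{t-1}+C^\top\theta_tC),\\
b_{t-1}&=\mathcal A^*(b_t+C^\top\theta_tC).
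\end{aligned}\tag{4}
$$

The derivative of $\mathcal M$ in the messages is therefore

$$\begin{pmatrix}\mathcal A&0\\0&\mathcal A^*\end{pmatrix}\begin{pmatrix}1-\mathcal C&-\mathcal C\\-\mathcal C&1-\mathcal C\end{pmatrix}.$$

The second factor fixes $f-b$ and multiplies $f+b$ by $1-2\mathcal C$. On $\mathcal P$ we have $0\preceq\mathcal C\prec1$, so the product has norm at most $\|A\|^2<1$. Let $\Omega$ be the connected component containing $\mathcal P$ of the open set of complex models for which this product has norm below one.

**Lemma 1.** *Locally uniformly on $\Omega$, there are $\rho<q<1$ and $0<r_1<r$ with the following properties. Call a solution of (2) on the nodes $t_0<t\le t_1$ small if all its messages and data have norm at most $r$.*

*(i) If $f_{t_0}$, $b_{t_1}$ and all $u_t$ have norm below $r_1$, there is a unique small solution. It is holomorphic in these inputs and in the model, and is real when they are real.*

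*(ii) The difference of two small solutions satisfies*

$$|\Delta f_t|+|\Delta b_t|\le\kappa\Big(q^{t-t_0}|\Delta f_{t_0}|+q^{t_1-t}|\Delta b_{t_1}|+\sum_sq^{|t-s|}|\Delta u_s|\Big).$$

*(iii) If the two solutions have the same data, then*

$$|\Delta f_{t_1}|^2+|\Delta b_{t_0}|^2\le\rho^2\big(|\Delta f_{t_0}|^2+|\Delta b_{t_1}|^2\big).$$

*Statements (i) and (ii) also hold for $t_0=-\infty$, with no left boundary value.*

*Proof.* Choose $\rho<1$ and $r$ so that $\mathcal M$ is $\rho$-Lipschitz in the pair of messages when its three arguments have norm at most $r$. Fix $q\in(\rho,1)$. For a sequence of incoming pairs $m_t=(f_{t-1},b_t)$, put

$$\|m\|_s^2=\sum_tq^{2|t-s|}|m_t|^2.$$

Let $\Psi$ apply $\mathcal M$ at every node, pass the outputs to the neighboring nodes, and insert the boundary values. Each output moves by one position. Hence, allowing also different data and boundary values,

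$$\|\Delta\Psi(m)\|_s\le\frac\rho q\|\Delta m\|_s+\kappa\Big(q^{s-t_0}|\Delta f_{t_0}|+q^{t_1-s}|\Delta b_{t_1}|+\sum_tq^{|t-s|}|\Delta u_t|\Big).$$

For small $r_1$, $\Psi$ is a contraction of the ball $\sup_s\|m\|_s\le r$. Its iterates converge uniformly, which gives existence and holomorphy. Applied to two small solutions, the same inequality gives (ii) and uniqueness.

For (iii), sum the squared Lipschitz inequality over the nodes. Every internal message occurs once on each side and can be dropped. ∎

*Identification with the collective estimate.* Take a real small solution on nodes $1,\dots,T$ with $f_0=0$ and $b_T=b$. Tilt the law of (1) by

$$\exp\Big(\tfrac12\sum_to_t^\top\theta_to_t+\tfrac12x_T^\top bx_T\Big). \tag{5}$$

For small $r$, all the Gaussian integrals in the sum-product recursion converge, and (2) lists its messages. Under the tilted law, $X_t$ has covariance $S_t$ and $O_t$ has covariance $I+u_t$.

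When $b=0$, translate this law by $\mathbb E[(X,O)\mid O=\hat\mu]$. The result has the required marginals, and its density with respect to (1) is a product of functions of the individual $o_t$. It is therefore the unique entropy minimizer [15].

*Reciprocity.* Let $Z(\theta,b)$ be twice the logarithm of the expectation of (5). Along solutions, the function $Z-\sum_t\langle\theta_t,I+u_t\rangle$ of $(u,b)$ has differential

$$\langle S_T,db\rangle-\sum_t\langle\theta_t,du_t\rangle.$$

Equality of mixed derivatives gives

$$\frac{\partial S_T}{\partial(u_t)_{11}}=-\nabla_b(\theta_t)_{11}. \tag{6}$$

By Lemma 1(ii), solutions with a finite past converge uniformly to those with an infinite past. They are holomorphic, so (6) also holds in the limit.

*The stationary maps.* Lemma 1 defines the maps $\Phi,F,g$ of Section V and gives $|F^j(b)|\le\kappa q^j|b|$ near zero. With $Y=\Phi'(0)$, equations (4) yield

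$$L=\mathcal A^*(1-\mathcal C-\mathcal CYL),\qquad Y=\mathcal A\big((1-\mathcal C)YL-\mathcal C\big). \tag{7}$$

### B. Proof of Proposition 3

The model with $\gamma=0$ lies in $\Omega$, so Lemma 1 holds uniformly for small $\gamma$. All constants in this proof are independent of $\gamma$.

**Regularity.** By (2), $F$ and $\Phi$ are $O(\gamma^2)$ on a fixed ball. By (7) and (4), as $\gamma\to0$,

$$L/\gamma^2\to L_0=\mathcal A_0(1-\mathcal C),\qquad g'(0)X\to-h^\top Xh.$$

Here $\mathcal A_0X=A_0XA_0$ and $\mathcal CX=(h^\top Xh)\,hh^\top$. The operator $L_0$ is similar to the positive definite operator $\mathcal A_0^{1/2}(1-\mathcal C)\mathcal A_0^{1/2}$.

An eigenvector $X$ of $L_0$ with $h^\top Xh=0$ would be an eigenvector of $\mathcal A_0$, hence a multiple of some $e_ie_j^\top+e_je_i^\top$. This is impossible because $h_ih_j\ne0$. It follows also that every eigenspace of $L_0$ is one-dimensional.

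For small $\gamma$, the $\lambda_i$ are thus distinct, positive and of order $\gamma^2$, which excludes $\lambda^\alpha=\lambda_i$ for $|\alpha|\ge2$. So the model is regular, $\psi$ has real coefficients, and $\psi'(0)$ stays bounded.

**Uniform coordinates.** On a fixed ball,

$$|F(b)|\le\kappa\gamma^2|b|,\qquad|F(b)-Lb|\le\kappa\gamma^2|b|^2,\qquad\|L^{-1}\|\le\kappa\gamma^{-2}.$$

Consecutive terms of the sequence $L^{-j}F^j(b)$ therefore differ by at most $\kappa^2(\kappa^3\gamma^2)^j|b|^2$. Its limit $\chi$ satisfies $\chi\circ F=L\chi$, and $\chi(b)=b+O(|b|^2)$ uniformly in $\gamma$. Hence $\psi(z)=\chi^{-1}(\psi'(0)z)$ is holomorphic and $O(|z|)$ on a polydisc independent of $\gamma$.

**The state covariance is almost linear in $z$.** Put $\Sigma=(I-f_{-2}-U_{-1})^{-1}$ and $\Sigma_+=Q+A\Sigma A^\top$. The Rauch–Tung–Striebel smoothing identity reads

$$S_{-1}=\Sigma+J(S_0-\Sigma_+)J^\top,\qquad J=\Sigma A^\top\Sigma_+^{-1}.$$

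Solving for $S_0$ gives

$$\gamma^2S_0=\gamma^2\Sigma_++\Sigma_+A_0^{-1}\Sigma^{-1}(S_{-1}-\Sigma)\Sigma^{-1}A_0^{-1}\Sigma_+.$$

The right side depends on $z$ only through $b_{-1}=\psi(\Lambda z)$. It is therefore a uniformly bounded holomorphic function on a fixed polydisc, evaluated at $\Lambda z$. By Cauchy's estimate, the coefficient of $z^\beta$ in $S_0$ has norm at most $\kappa^{|\beta|}\gamma^{2|\beta|-2}$ for $\beta\ne0$.

**The function $g$ is a square root.** Let $\varrho=1-|h|^2$ and $v=1-\varrho g$. Only the first observation coordinate is tilted. Given $X_0$, it has mean $h^\top X_0/v$ and variance $\varrho/v$. Its total variance is one, so $v^2-\varrho v=h^\top S_0h$. Solving gives

$$g=\frac{1-\varrho/2}{\varrho}\big(1-\sqrt{1-\zeta}\big),\qquad \zeta=\frac{h^\top(I-S_0)h}{(1-\varrho/2)^2}.$$

Rescale all $z_i$ by one positive constant, independent of $\gamma$, so that $\zeta$ has linear part $\sum_iz_i$. By the previous step, for small $\gamma$,

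$$\zeta=\sum_iz_i+\sum_{|\beta|\ge2}\zeta_\beta z^\beta,\qquad \zeta_\beta\in\mathbb R,\qquad\sum_{|\beta|\ge2}|\beta|\,4^{|\beta|}|\zeta_\beta|\le1. \tag{8}$$

**Positivity of all coefficients.** Write $\xi=(1-\zeta)^{-1/2}=\sum\xi_\alpha z^\alpha$ and $\sigma_\alpha=\sum_{i:\alpha_i>0}\xi_{\alpha-e_i}$. With $\mathcal E=\sum_iz_i\partial_i$, we have $(1-\zeta)\mathcal E\xi=\frac12\xi\,\mathcal E\zeta$. Comparing coefficients,

$$\xi_\alpha=\sum_{0\ne\beta\le\alpha}\Big(1-\frac{|\beta|}{2|\alpha|}\Big)\zeta_\beta\,\xi_{\alpha-\beta},\qquad \xi_0=1.$$

We claim that $\xi_\alpha\ge\sigma_\alpha/4>0$ for $\alpha\ne0$. Assume this in degrees below $|\alpha|$. Removing one unit of $\beta$ at a time gives

$$0<\xi_{\alpha-\beta}\le4^{|\beta|-1}\sigma_\alpha\qquad(0\ne\beta\le\alpha).$$

In the recursion, the terms with $|\beta|=1$ contribute at least $\sigma_\alpha/2$. By (8), the other terms total at most $\sigma_\alpha/8$ in absolute value. This proves the claim, and hence $\sigma_\alpha\ge4^{1-|\alpha|}$.

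Finally, $G=1-\sqrt{1-\zeta}$ satisfies $\mathcal EG=\frac12\xi\,\mathcal E\zeta$. Using (8) again,

$$|\alpha|G_\alpha=\tfrac12\Big(\sigma_\alpha+\sum_{\beta\le\alpha,\ |\beta|\ge2}|\beta|\zeta_\beta\xi_{\alpha-\beta}\Big)\ge\tfrac38\sigma_\alpha\ge4^{-|\alpha|}.$$

Thus $G_\alpha\ge8^{-|\alpha|}$. Undoing the rescaling proves the proposition. ∎

### C. From the Example to Almost Every Model

We use a standard consequence of Cartan's lemma. Sharper forms are in [18], [19].

**Lemma 2.** *Let $\Omega'\subset\mathbb C^m$ be open and connected. Consider a family of pairs $(H,s)$, with $H$ holomorphic on $\Omega'$ and $s\ge1$. Suppose that the functions $|H|^{1/s}$ are uniformly bounded on compact sets, and that their maxima over some fixed compact set are bounded away from zero. Then, for every compact $\mathcal K\subset\Omega'\cap\mathbb R^m$,*

$$\operatorname{vol}\{x\in\mathcal K:|H(x)|\le e^{-sy}\}\le\kappa e^{-cy}\qquad(y>0),$$

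*uniformly over the family. In particular, $\sup|H|\ge e^{-\kappa s}$ on any fixed real ball in $\Omega'$.*

*Proof.* Cartan's estimate [17, Lecture 11] gives the following statement with absolute constants. If $\phi$ is holomorphic with $|\phi|\le1$ on $|z|<12$, and $\max_{|z|\le1}|\phi|\ge e^{-s}$, then $\{x\in[-1,1]:|\phi(x)|\le e^{-sy}\}$ has length at most $\kappa e^{-cy}$.

The three-circles theorem, applied along chains of balls, gives $\max|H|\ge e^{-\kappa s}$ on every fixed complex ball in $\Omega'$. Cover $\mathcal K$ by finitely many small real cubes. After dividing by $\kappa^s$, we may assume that $|H|\le1$ on a much larger polydisc around each cube.

Apply the one-variable statement to one coordinate at a time. This produces a real point of the cube where $|H|\ge e^{-\kappa s}$. Apply it again on every real line through that point, and integrate in polar coordinates. ∎

**Lemma 3.** *Almost every model is regular and has the following properties.*

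*(a) $|g_\alpha|\ge e^{-\kappa|\alpha|^2}$ for all $\alpha\ne0$.*

*(b) $|\lambda^\alpha-\lambda^\beta|\ge e^{-\kappa k}$ whenever $\alpha\ne\beta$ and $|\alpha|,|\beta|\le k$.*

*(c) $Y$ is invertible, and the matrices $(\mathcal A^*)^j(C^\top e_1e_1^\top C)$, $1\le j\le D$, span the symmetric matrices.*

*Proof.* Let $\Omega_1\subset\Omega$ be the set where $L$ has distinct nonzero eigenvalues, and let $\Omega_2\subset\Omega_1$ be the set of regular models. Locally on $\Omega_1$ we have $c\le|\lambda_i|\le q$, so only finitely many relations $\lambda^\alpha=\lambda_i$ can occur.

Each of these sets is thus obtained from the preceding one by deleting a closed analytic subset, which is proper by Proposition 3. Consequently both are connected, and both contain almost every point of $\mathcal P$.

**Property (a).** We recall why $\psi$ depends holomorphically on the model. Near a point of $\Omega_2$, label the eigenvalues holomorphically and choose $m$ with $q^{m+1}\|L^{-1}\|<1$. Since $\lambda^\alpha\ne\lambda_i$, we can solve degree by degree for a polynomial $\chi_m(b)=b+\cdots$ such that

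$$\chi_m\circ F-L\chi_m=O(|b|^{m+1}).$$

Its coefficients are holomorphic in the model. The sequence $L^{-j}\chi_m\circ F^j$ then converges uniformly to the linearizing map. It follows that each $g_\alpha$ is holomorphic, with $|g_\alpha|\le\kappa^{|\alpha|}$ locally uniformly.

Relabeling the eigenvalues permutes the entries of $\alpha$. So the product $H_\alpha=\prod_\pi g_{\pi\alpha}$ over all $D!$ permutations is single-valued and holomorphic on $\Omega_2$. By Proposition 3, Lemma 2 applies to the pairs $(H_\alpha,|\alpha|)$.

On a compact real set, the inequality $|H_\alpha|\le e^{-|\alpha|^2}$ therefore holds on a subset of volume at most $\kappa e^{-c|\alpha|}$. These volumes are summable. By the Borel–Cantelli lemma, almost every model has $|H_\alpha|>e^{-|\alpha|^2}$ for all but finitely many $\alpha$. Almost every model also has $H_\alpha\ne0$ for all $\alpha$. Dividing by the upper bounds on the other factors gives (a).

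**Property (b).** Fix a stable diagonal $A$ with positive entries $a_i$ and distinct products $a_ia_j$. Let $C=e_1h^\top$ with $h\to0$. These models lie in $\Omega_1$, and (7) gives

$$L=\mathcal A(1-\mathcal C)+O(|h|^8),\qquad Y=-\mathcal A\sum_{j\ge0}\mathcal A^j\mathcal C\mathcal A^j+O(|h|^8). \tag{9}$$

By first-order perturbation, the logarithms of the eigenvalues are, up to $O(|h|^8)$,

$$\log a_i^2-h_i^4\qquad\text{and}\qquad\log(a_ia_j)-2h_i^2h_j^2\quad(i<j).$$

The quartic monomials are linearly independent. Hence no nontrivial linear combination of the $\log\lambda_i$ is constant near this point. By analytic continuation along paths, the same holds on every ball in $\Omega_1$.

On such a ball, consider the functions $2\pi\mathrm i\,\nu_0+\sum_i\nu_i\log\lambda_i$ for real unit vectors $\nu\in\mathbb R^{D+1}$. They form a compact family of nonzero functions, so Lemma 2 applies with $s=1$. For each nonzero integer vector $\nu$, apply it to $\nu/|\nu|$ with $y=|\nu|$. The Borel–Cantelli lemma gives, for almost every model,

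$$\Big|2\pi\mathrm i\,\nu_0+\sum_i\nu_i\log\lambda_i\Big|\ge e^{-\kappa|\nu|}\qquad(0\ne\nu\in\mathbb Z^{D+1}).$$

Now use $|e^w-1|\ge c\min\{1,\operatorname{dist}(w,2\pi\mathrm i\mathbb Z)\}$ with $w=\sum_i(\alpha_i-\beta_i)\log\lambda_i$. The nearest multiple of $2\pi\mathrm i$ has size $O(k)$, so $|\lambda^{\alpha-\beta}-1|\ge e^{-\kappa k}$. Multiplying by $|\lambda^\beta|\ge e^{-\kappa k}$ proves (b).

**Property (c).** Each condition says that a holomorphic determinant on $\Omega$ is nonzero, so one example suffices. In (9), take all $h_i\ne0$. Then $hh^\top$ has a nonzero component on every eigenvector of $\mathcal A$, whose eigenvalues are distinct and nonzero. This gives the spanning condition. It also makes $\sum_j\mathcal A^j\mathcal C\mathcal A^j$ positive definite, so $Y$ is invertible once $h$ is scaled down sufficiently. ∎

### D. Proofs of Proposition 1 and Theorem 1

Fix a model as in Lemma 3, and let $n=\binom{k+D}{D}-1$. We first work on the nodes $-\infty<t\le D$. Set

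$$u_{-j}=x_je_1e_1^\top\qquad(0\le j<n),$$

and set all earlier data to zero. Let $w=(u_1,\dots,u_D)$ be the continuation. Let $J_w$ be the derivative of $P_D$ with respect to $x\in\mathbb R^n$ at $x=0$.

**Step 1: reduction to the stationary maps.** For $x=0$ and terminal message $b_D=b$, write $b_0(w,b)$ for the backward message at node $0$. Put

$$H_x=\sum_{j<n}x_j\,g\circ F^j.$$

By (6) and the chain rule,

$$J_wx=-\big(\partial_bb_0(w,0)\big)^{\!\top}\,\nabla H_x\big(b_0(w,0)\big). \tag{10}$$

At $w=0$ we have $\partial_bb_0=L^D$. So this factor has a bounded inverse for $w$ in a small closed ball $\mathcal W$ of admissible continuations.

The map $w\mapsto b_0(w,0)$ has a surjective derivative at zero. To see this, prescribe arbitrary $\theta_1,\dots,\theta_D$ in (4), with $b_D=0$. The backward equations give

$$b_0=\sum_{t=1}^D(\mathcal A^*)^t(C^\top\theta_tC),$$

which is arbitrary by Lemma 3(c). Solve the linearized past with this $b_0$, run the forward equations, and define $u_t$ by the first equation of (4). This is a bounded solution of (4). Such solutions are unique by the contraction argument of Lemma 1, so it is the derivative in the direction $(u_1,\dots,u_D)$.

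Thus $b_0(\mathcal W,0)$ contains a real ball $\mathcal V$ about zero, independent of $n$. Since $H_x(0)=0$, equation (10) yields

$$\max_{w\in\mathcal W}|J_wx|\ge c\,\sup_{\mathcal V}|H_x|. \tag{11}$$

**Step 2: interpolation.** Let $\|x\|_\infty=1$ and $p_x(v)=\sum_jx_jv^j$. By (3),

$$H_x(\psi(z))=\sum_{\alpha\ne0}g_\alpha\,p_x(\lambda^\alpha)\,z^\alpha.$$

There are exactly $n$ points $\lambda^\alpha$ with $1\le|\alpha|\le k$. They lie in the unit disc and are $e^{-\kappa k}$-separated by Lemma 3(b). Lagrange interpolation gives

$$1=\|x\|_\infty\le n\,(2e^{\kappa k})^{n-1}\max_{1\le|\alpha|\le k}|p_x(\lambda^\alpha)|.$$

We have $n=O(k^D)$ and $k^2\le k^{D+1}$. By Lemma 3(a), some coefficient of $H_x\circ\psi$ of degree at most $k$ therefore has modulus at least $e^{-\kappa k^{D+1}}$. Cauchy's estimate gives a bound of the same form for the maximum of $|H_x|$ on a fixed compact set.

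Also, $|H_x|\le\kappa\sum_jq^j$ on a fixed complex ball containing that set. Lemma 2 with $s=k^{D+1}$, together with (11), now gives

$$\max_{w\in\mathcal W}|J_wx|\ge e^{-\kappa k^{D+1}}\|x\|_\infty. \tag{12}$$

**Step 3: choice of continuations.** The entries of $J_wx$, for $w\in\mathcal W$, form a compact family of linear functionals of $x$. By (12), this family spans the dual space. Choose $n$ members whose determinant has the largest modulus.

By Cramer's rule, every member is a combination of the chosen ones with coefficients of modulus at most one. So the chosen functionals alone satisfy (12), with a larger $\kappa$. They specify the continuations $w^i$ and the matrix entries.

**Step 4: finite past and inversion.** Keep only $t\ge n$ nodes of the past, with $f_{-t}=0$. Let $\mathcal Y(x)\in\mathbb R^n$ list the chosen entries of $P_D$, minus their values at $x=0$.

By Lemma 1(ii) and Cauchy's estimate, the truncation changes the derivative by at most $\kappa q^t$, in the operator norm induced by $\|\cdot\|_\infty$. So for some $t=O(k^{D+1})$,

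$$\|\mathcal Y'(0)^{-1}\|\le1/\sigma,\qquad\sigma=e^{-\kappa k^{D+1}}.$$

The map $\mathcal Y$ is holomorphic and bounded on $\|x\|_\infty<r_1$, uniformly in $n$ and $t$. Hence $\|\mathcal Y'(x)-\mathcal Y'(0)\|\le\kappa\|x\|_\infty$ for $\|x\|_\infty\le r_1/4$.

For small $c\le\delta$ and $\|y\|_\infty\le c\sigma^2/2$, the map

$$x\mapsto x-\mathcal Y'(0)^{-1}(\mathcal Y(x)-y)$$

is a $\frac12$-contraction of the cube $\|x\|_\infty\le c\sigma$. Its fixed point is continuous in $y$ and solves $\mathcal Y(x)=y$. After a shift of time, this proves Proposition 1. ∎

**Proof of Theorem 1.** Take the largest $k$ for which $\varsigma\ge\sqrt\varepsilon$ in Proposition 1. Then $n\ge c\,\ell^{D/(D+1)}$ and $t+D=O(\ell)$.

Suppose that a filter has dimension less than $n$. Its state at time $t$ is a continuous function of $y$. By the Borsuk–Ulam theorem, two opposite points $y,-y$ on the boundary of $[-\varsigma,\varsigma]^n$ give the same state. Choose $i$ with $|y_i|=\varsigma$. After the continuation $w^i$, the filter returns the same estimate for both histories, while the exact entries differ by $2\varsigma>2\varepsilon$. So the filter is not $\varepsilon$-accurate.

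For a filter with $B$ bits, take the $y_i$ independent and uniform on a $3\varepsilon$-separated set of $m\ge\varepsilon^{-1/2}/3$ points in $[-\varsigma,\varsigma]$. Given the state at time $t$ and the seed, running the continuation $w^i$ recovers $y_i$ with probability at least $2/3$. By Fano's inequality, the conditional entropy of $y_i$ is at most $1+\frac13\log_2m$. Subadditivity of entropy gives

$$B\ge I(y;\text{state}\mid\text{seed})\ge n\big(\tfrac23\log_2m-1\big)\ge c\,\ell^{\frac{2D+1}{D+1}}.\qquad∎$$

### E. Proof of Theorem 2

By Lemma 1(ii), we can choose $r_2<r_1$ and then $\delta_0$ so that the exact messages for admissible data satisfy two bounds. Their norms are at most $r_1/2$ when the terminal message has norm below $r_2$, and at most $r_2/4$ when it is zero. Put

$$\tau=q^{K/2},\qquad\eta=q^{K(k+1)/3}.$$

Since $\eta/\tau\le q^{K/6}$, all smallness conditions below hold for $K\ge K_0$, uniformly in $k\ge1$.

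Let $b_{s|t}$ be the exact backward message at node $s$ for horizon $t$. We prove that after each compression

$$|\bar b-b_{s|s+K}|\le\tau/8,\qquad\sup_{|b-\bar b|\le\tau}|\varphi(b)-\Phi_s(b)|\le\eta, \tag{13}$$

where the supremum is over complex $b$. Before the first compression, $\varphi=\Phi_0=0$ and the window solutions are exact.

**Solving on the window.** Assume (13). Let $t\ge s+K$, and prescribe a terminal message $b$ with $|b|<r_2$. Let $\mathsf B(f,b)$ be the value of $b_s$ on the nodes $s+1,\dots,t$ with $f_s=f$ and $b_t=b$. The algorithm iterates

$$\beta\mapsto\mathsf B(\varphi(\beta),b).$$

The exact message $\beta^*$ at node $s$ solves $\beta^*=\mathsf B(\Phi_s(\beta^*),b)$. Lemma 1(ii), applied on nodes $1,\dots,s+K$, gives $|\beta^*-b_{s|s+K}|\le\kappa q^K\le\tau/8$. Hence the ball $|\beta-\beta^*|\le\tau/4$ contains $\bar b$ and lies within distance $\tau/2$ of it.

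By Lemma 1(iii), both $\Phi_s$ and $\mathsf B(\cdot,b)$ are $\rho$-Lipschitz. On the ball, $|\varphi|<r_1$, and (13) with Cauchy's estimate shows that $\varphi$ has Lipschitz constant at most $\rho+2\eta/\tau\le1$.

The iteration is therefore $\rho$-Lipschitz on the ball, and it moves $\beta^*$ by at most $\rho\eta$. So it maps the ball into itself and converges to a point $\beta(b)$, holomorphic in $b$, with

$$|\varphi(\beta(b))-\Phi_s(\beta^*)|\le\frac{\eta}{1-\rho}.$$

By Lemma 1(ii), every computed message with index at least $s+K-1$ is within $\kappa q^K\eta$ of its exact value. In particular, the output error is at most $\kappa q^K\eta\le\eta$.

**Compression.** Take $t=s+2K$ and $b=0$ in the preceding estimate. The new center is within $\kappa q^K\eta\le\tau/16$ of $b_{s+K|s+2K}$. We may round it by a further $\tau/16$, and it still has norm at most $r_2/2$.

Now take $t=s+K$. The function $\hat\Phi$ is holomorphic and bounded by $r$ on $|b|<r_2$, and it is within $\kappa q^K\eta\le\eta/3$ of $\Phi_{s+K}$ there. On the ball of radius $\tau$ about the new center, its Taylor remainder is at most

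$$2r\Big(\frac{2\tau}{r_2}\Big)^{k+1}=2r\Big(\frac{2q^{K/6}}{r_2}\Big)^{k+1}\eta\le\frac\eta3.$$

This proves (13) at $s+K$, and leaves a margin of $\eta/3$ for rounding the coefficients.

**Memory.** The state consists of at most $2K$ observations, one center, and $D\binom{k+D}D$ real coefficients. Without rounding, it is continuous in the data. The stated choice of $K$ and $k$ gives $\eta\le\varepsilon/2$ and dimension $O(\ell^{D/(D+1)})$.

For the finite version, first round the data toward zero to precision $c\varepsilon$. By Lemma 1(ii), this changes the exact estimate by at most $\varepsilon/2$. The Taylor coefficients have size at most $\kappa^k$, and rounding each to precision $c\eta k^{-D}$ stays within the margin above. Every stored number then takes $O(\ell)$ bits. ∎

### F. Proof of Proposition 2

Fix a model as in Lemma 3. Take all data equal to zero except the last, which we place at time $0$ and set to $u_0=x\,e_1e_1^\top$.

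Before that step, all messages $f_t,b_t$ of SW-CGFB vanish. Its output is therefore that of the chain $-K<t\le0$ with $f_{-K}=b_0=0$. As the record grows, the exact output tends to that of the chain with infinite past. We compare the derivatives of the two solutions at $x=0$, denoted by dots.

On the infinite chain, (4) gives

$$\dot b_{-1}=\mathcal A^*\big(C^\top e_1e_1^\top C-\mathcal CY\dot b_{-1}\big),$$

so $\dot b_{-1}\ne0$ by Lemma 3(c). Since $Y$ and $L$ are invertible, $\dot f_{-K}=YL^{K-1}\dot b_{-1}$ has norm at least $c^K$.

The difference of the two derivatives solves (4) on the window with zero data, $\Delta\dot b_0=0$ and $|\Delta\dot f_{-K}|\ge c^K$. The operators $\mathcal A$ and $1-\mathcal C$ are invertible, the former by (7). Hence (4) expresses $(\Delta\dot f_{t-1},\Delta\dot b_{t-1})$ as a fixed linear function of $(\Delta\dot f_t,\Delta\dot b_t)$. It follows that $|\Delta\dot f_0|\ge e^{-\kappa K}$. Since $\Delta\dot f_0=\mathcal A\,\Delta\dot P_0$, we obtain $|\Delta\dot P_0|\ge e^{-\kappa K}$.

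The difference of the two outputs vanishes at $x=0$, and it is holomorphic and bounded on $|x|<r_1$, uniformly in $K$. Taking $x=c\,e^{-\kappa K}$ with $c$ small gives an admissible sequence with error at least $(c/4)\,e^{-2\kappa K}$ once the record is long enough. ∎
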